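\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}

\title{Massive IoT Access with NOMA over Arbitrary Channels: Tight Bounds on the Rate Margin for Online Competitiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online grouping, scheduling, and power allocation in an uplink non-orthogonal multiple access (NOMA) network with $m$ devices and $k$ frames. A packet may span many slots and counts only if it is delivered in full. Each device has discrete power levels and one battery for all frames. Mlika and Cherkaoui left this online problem open even for one frame and one device per slot. We compare a randomized online algorithm, on arbitrary channels fixed in advance, with an omniscient scheduler whose packets are $s$ times longer. For $c\ge c_0>3$, we prove that the least rate margin $s$ that allows competitive ratio $c$ is
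\[
\Theta\Bigl(1+\frac{\lg m}{\lg(c\lg 2m)}+\frac{\lg k}{\lg c}\Bigr).
\]
The constants depend on $c_0$ and on the group size, and only on $c_0$ if the base station may choose the decoding order. For fixed $k$ and fixed group size there is a sharp threshold at $s=\lg m/\lg\lg m$: when no packet fits in one slot, the fraction of the optimum that can be guaranteed jumps there from $o(1)$ to $1-o(1)$. For large constant $s$ the optimal ratio is $(m+k)^{1/s+O(1/s^2)}$. Deterministic algorithms need $s\ge m/2$ for any finite ratio.
\end{abstract}

\begin{IEEEkeywords}
Internet of things, NOMA, power allocation, online algorithms, resource augmentation, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
A cellular Internet of things (IoT) network collects packets from a very large number of battery-powered devices. Its performance is measured by the number of packets that arrive complete and on time. Non-orthogonal multiple access (NOMA) raises this number by letting several devices share a resource block. The base station (BS) must then decide which devices transmit together and with what power, before it knows the future channels.

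These decisions are risky when a packet needs several slots. If the channel of a device fades halfway through a packet, the slots and the energy spent on that packet are lost. If the BS waits to see which channels last, the deadlines pass. Energy spent in one frame is also missing in later frames, where it might have served many packets.

The usual protection against uncertainty is to dimension the network with a rate margin. In this paper we determine how large that margin must be for an online scheduler to keep up with an omniscient one, with no statistical assumption on the channels or the traffic.

\subsection{Related Work}
In~\cite{MC21}, Mlika and Cherkaoui introduce the grouping and power allocation problem (GPA) studied here. In its binary power (BP) case, a device spends its whole battery in one slot. For this case and one frame, they show that serving a largest feasible group in each slot is $2$-competitive. In the general power (GP) case, a packet may be spread over slots. They prove that this case is NP-hard, and they list an online algorithm for it as open even with one device per slot. For several frames, they give an example against competitiveness and turn to reinforcement learning, which they evaluate by simulation. Their later paper~\cite{MC22} allows one resource block per packet. Offline admission control for uplink NOMA is studied in~\cite{ZZ}, and the hardness of joint subcarrier and power allocation in~\cite{SCC}.

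In~\cite{BLMNO}, the authors give competitive power allocation algorithms for arbitrarily varying channels. Their objective is the total rate, so an incomplete packet keeps its value. Online set packing~\cite{EHMPRR} and its variant with redundancy~\cite{MPR} do count only completed data. They have no time-varying rates or batteries, and their ratios depend on the size of the sets and on the contention at an element.

The closest work in method is that of Awerbuch, Azar, Fiat, and Leighton~\cite{AAFL} on picking a winner. They select an option with a probability that grows exponentially with its past payoff, and they lose a logarithmic factor in the payoff collected. We borrow this idea, and the lower bound technique of eliminating candidates at random. In their basic problem the payoff of each option is given. In GPA the progress of a packet depends on which other packets are pursued, on the interference, and on the energy left. Our energy prices and our staged lower bound follow the approach of online admission control~\cite{AAP}. Our treatment of interference follows the weighted inductive independence of Hoefer, Kesselheim, and V\"ocking~\cite{HKV}. A rate margin is a form of resource augmentation~\cite{KP}.

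We know of no earlier competitive analysis of the GP case that gives a nontrivial guarantee, with or without a margin.

\subsection{Contributions}
The following results hold for any fixed group size. If the BS may choose the decoding order, they hold uniformly over all group sizes.
\begin{itemize}
\item For every target ratio $c\ge c_0>3$, we determine up to a constant factor the margin that a randomized algorithm needs for GPA with general powers and many frames. In particular, a constant ratio is achievable if and only if the margin is $\Omega(\lg m/\lg\lg m+\lg k)$. The bounds do not depend on the number of slots, the number of power levels, or the range of the gains.
\item When $\lg k=o(\lg m/\lg\lg m)$, we find the leading constant of this threshold. If no packet fits in one slot, the optimal ratio tends to $1$ above the threshold and to infinity below it.
\item For large constant margins $s$, the optimal ratio is $(m+k)^{1/s+O(1/s^2)}$. For every non-integer $s>1$, the exponent is exactly $1/\lfloor s\rfloor$ if the offline scheduler is also limited to a small constant fraction of each battery.
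\end{itemize}
We also settle the other open entry in the classification of~\cite{MC21}: the offline BP case is NP-hard for groups of two.

Our main algorithm runs a virtual schedule in which a slot is promised to many more packets than it can carry. Each packet really transmits during only one random window of its virtual progress, and late windows are exponentially more likely than early ones. The promises come from a linear program, whose dual bounds the progress denied to any feasible group. A conflict rule for successive interference cancellation then turns most of the promises in a chosen window into real transmissions.

\subsection{Organization}
Section~\ref{sec:model} describes the network, and Section~\ref{sec:form} defines the margin and states the main theorem. Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:alg} gives the algorithms and completes the proof. Section~\ref{sec:conc} lists what remains open.

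\subsection{Notations}
We write $\lg$ for the binary logarithm, $x^+$ for $\max\{x,0\}$, and $\mathbf 1[\cdot]$ for an indicator. In a formula, the name of an algorithm stands for the number of packets it serves.

\section{System Model}\label{sec:model}
We use the GP model of~\cite{MC21}. There are one BS, $m$ devices, and $k$ frames of $n$ slots. Slot $j$ of frame $t$ is the resource block (RB) $(j,t)$, and it has bandwidth $W$. In frame $t$, device $i$ has a packet of $L_i^t>0$ bits.

The noise power and all batteries are normalized to $1$, and the scale factors are absorbed in the gains $g_{ij}^t\ge0$. Arrival times, deadlines, and absent packets are encoded by zero gains. In each RB, device $i$ uses a power from $\{0,1/\tau_i,2/\tau_i,\ldots,1\}$, where $\tau_i\ge1$ is an integer. Its powers over all RBs of all frames sum to at most $1$. At most $M$ devices transmit in an RB.

The BS decodes by successive interference cancellation (SIC). If device $i$ uses power $p$, and the devices decoded after it have total received power $I$, then it can deliver
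\begin{equation}\label{eq:rate}
W\lg\Bigl(1+\frac{p\,g_{ij}^t}{1+I}\Bigr)
\end{equation}
bits. A packet is \emph{served} if all its bits are delivered in its frame.

We treat two decoding rules, and we attach a constant $\kappa$ to each.
\begin{itemize}
\item \emph{Prescribed order} ($\kappa=M$). Each RB comes with a strict decoding order that does not depend on the powers. This includes the highest-gain-first rule of~\cite{MC21}, with ties broken by index.
\item \emph{Free order} ($\kappa=3$). The scheduler chooses the decoding order in each RB.
\end{itemize}

An online algorithm knows $m,k,n,M,W$ and the $\tau_i$. At the start of an RB it learns the gains, the prescribed order if there is one, and the lengths of the packets with positive gain. It then decides irrevocably. The instance is arbitrary, but it is fixed before the algorithm draws its random bits.

\section{Problem Formulation}\label{sec:form}
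For $s\ge1$, let $\OPT_s$ be the largest number of packets that an offline schedule can serve when every packet is $s$ times longer. We call such a schedule the \emph{benchmark}.

\begin{definition}[Rate margin]
An online algorithm is \emph{$c$-competitive with margin $s$} if $\OPT_s\le c\,\E[\ALG]$ on every instance. Let $C(m,k,s)$ be the infimum of the achievable ratios $c$, over instances with $m$ devices, $k$ frames, and arbitrary $n$ and $\tau_i$. Let
\[
S(m,k,c)=\inf\{s\ge1: C(m,k,s)\le c\}.
\]
\end{definition}

By~\eqref{eq:rate}, a margin $s$ has the same effect as multiplying $W$ by $s$ for the online algorithm while keeping the normalized gains. No additive constant is allowed in the ratio. Clearly $C\ge1$, and $C$ is nonincreasing in $s$.

We use two variants. First, for $0<\phi\le1$, we write $C_\phi$ for the optimal ratio when the benchmark may spend only a fraction $\phi$ of each battery. Thus $C=C_1$. Second, we say that an instance has \emph{long packets} if no RB can carry a whole packet, that is, if $W\lg(1+g_{ij}^t)<L_i^t$ for all $i,j,t$.

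\begin{theorem}\label{thm:main}
Fix $M$ under the prescribed order, or let $M$ be arbitrary under the free order.
\begin{enumerate}
\item[(a)] Fix $c_0>3$. For all $m,k\ge1$ and $c\ge c_0$,
\[
S(m,k,c)=\Theta\Bigl(1+\frac{\lg m}{\lg(c\lg 2m)}+\frac{\lg k}{\lg c}\Bigr),
\]
with constants that depend only on $c_0$ and $\kappa$.
\item[(b)] Fix $c>3$. If $m\to\infty$ and $\lg k=o(\lg m/\lg\lg m)$, then
\[
S(m,k,c)=(1+o(1))\frac{\lg m}{\lg\lg m}.
\]
On instances with long packets, the same formula holds for every fixed $c>1$.
\item[(c)] Fix $s\ge1$ and $\phi$. Then $C_\phi(m,k,s)=\Omega((m+k)^{1/\lfloor s\rfloor})$. If $s\ge161$, then
\[
C(m,k,s)=O\bigl((m+k)^{1/(\lfloor s\rfloor-160)}\lg^2 2k\bigr).
\]
If $s$ is not an integer and $\phi\le(s-\lfloor s\rfloor)/160$, then
\[
C_\phi(m,k,s)=O\bigl((m+k)^{1/\lfloor s\rfloor}\lg^2 2k\bigr).
\]
\end{enumerate}
\end{theorem}

\section{NP-hardness and Online Lower Bounds}\label{sec:hard}
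All results of this section hold under both decoding rules.

\subsection{The Offline Problem with Groups of Two}
The BP case, in which every $\tau_i=1$, is shown in~\cite{MC21} to be polynomial for $M=1$ and NP-hard for $M\ge3$. The remaining case follows by adapting a reduction of Lenstra, Shmoys, and Tardos~\cite{LST}. It is not used later.

\begin{theorem}
Offline GPA is NP-hard in the BP case with $M=2$, even with one frame and equal packet lengths.
\end{theorem}
\begin{IEEEproof}
We reduce from perfect three-dimensional matching~\cite{GJ}, with triples in $\mathbb X\times\mathbb Y\times\mathbb Z$ and three sets of size $\ell$. Suppose that $x\in\mathbb X$ lies in $d_x\ge1$ triples. Create one slot per triple, one device per element of $\mathbb Y\cup\mathbb Z$, and $d_x-1$ dummy devices for each $x$. All packets have length $W$.

In the slot of $(x,y,z)$, device $y$ has gain $2$, device $z$ has gain $1$, and the dummies of $x$ have distinct gains in $(1,2)$. All other gains are $0$. Each device with positive gain can be served alone. Two devices with gains $g>g'\ge1$ can be served together exactly when $g\ge1+g'$, so the only feasible pair is $\{y,z\}$.

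Serving all dummies leaves one slot for each $x$. These $\ell$ slots can serve the other $2\ell$ devices if and only if their triples form a perfect matching.
\end{IEEEproof}

\subsection{The Online Problem with Many Devices}
A $c$-competitive algorithm satisfies $\E[\OPT_s]\le c\,\E[\ALG]$ for every distribution of instances. We therefore use random instances.

Let $n>s$ be an integer, and give every device $\tau=\lceil n/\phi\rceil$ power levels. In an \emph{on/off instance}, each gain is $g$ (on) or $0$ (off), and each packet has length
\[
L=(nW/s)\lg(1+g/\tau).
\]
If a device is on throughout a frame, the benchmark can serve its packet with power $1/\tau$ in each slot. The rates~\eqref{eq:rate} in one RB telescope, so their sum is at most $W\lg(1+mg)$. Write this bound as $\beta L$. Then $\beta\to s/n$ as $g\to\infty$. We take $g$ large enough that $\beta<1$, so the packets are long.

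\begin{theorem}\label{thm:devices}
For every integer $h\ge\lfloor s\rfloor$,
\[
C_\phi(m,k,s)\ge\frac{h+1-s}{hs}\bigl(\lfloor m^{1/h}\rfloor-1\bigr),
\]
even on instances with long packets. If $m>2s$, no deterministic algorithm has a finite ratio.
\end{theorem}
\begin{IEEEproof}
Use one frame with $n=h+1$ slots. Let $r=\lfloor m^{1/h}\rfloor$; we may assume $r\ge2$. In the first slot, $r^h$ devices are on. Before each later slot, a uniformly random $1/r$ fraction of the devices that are on stay on, and the others go off for good. One device is on throughout, so the benchmark serves a packet.

Let $Z_jL$ be the number of bits delivered before slot $j$ by the devices that are on in slot $j$. Then $Z_1=0$ and $\E Z_{j+1}\le(\E Z_j+\beta)/r$. Hence $\E Z_j\le\beta/(r-1)$. A packet that is completed in slot $j$ contributes at least $1-\beta$ to $Z_j$. Therefore
\[
\E[\ALG]\le\frac{h\beta}{(1-\beta)(r-1)}.
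\]
Letting $g\to\infty$ proves the first claim.

For the second claim, take $n=\lfloor2s\rfloor+1\le m$ and $\beta<1/2$. Start with all devices on, and switch a device off once it has delivered at least $L/2$ bits. As the algorithm is deterministic, this instance can be fixed in advance. No packet is completed. At most $2n\beta<m$ devices are switched off, so the benchmark serves a packet.
\end{IEEEproof}

\subsection{The Online Problem with Many Frames}
\begin{theorem}\label{thm:frames}
For all $m,k,s\ge1$,
\begin{align}
C_\phi(m,k,s)&\ge\frac{k^{1/\lfloor s\rfloor}}{2\lceil(\lfloor s\rfloor+1)/\phi\rceil},\label{eq:lbk1}\\
C(m,k,s)&\ge\frac{k^{1/\lceil8s\rceil}}{40}.\label{eq:lbk2}
\end{align}
\end{theorem}
\begin{IEEEproof}
We use one device and independent frames. In each frame the channel starts on. Before each later slot it stays on with probability $1/r$, and otherwise it goes off for the rest of the frame. A frame is \emph{full} if the channel is on in all its $n$ slots.

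For~\eqref{eq:lbk1}, take an on/off instance with $n=\lfloor s\rfloor+1$ and $r=k^{1/\lfloor s\rfloor}$. Some frame is full with probability $1-(1-1/k)^k\ge1/2$. The algorithm can transmit in at most $\tau$ frames. Since $\beta<1$, it serves a packet only if the channel is on in the slot after its first transmission in that frame. Hence $\E[\ALG]\le\tau/r$, which gives~\eqref{eq:lbk1}.

For~\eqref{eq:lbk2}, we also hide the value of energy. Let $n=\lceil8s\rceil$ and $r=\lfloor k^{1/n}/4\rfloor$. If $r<4$, the claim follows from $C\ge1$. Otherwise set
\[
\tau=n2^n,\qquad L=(nW/s)\lg(1+r)\ge8W\lg r.
\]
There are stages $d=1,\ldots,n$. Stage $d$ has $2^dr^n$ frames, in which the gain is $g_d=rn2^d$ while the channel is on. This uses at most $(4r)^n\le k$ frames.

In stage $d$ the benchmark can serve a full frame with power $1/(n2^d)$ per slot, and so with energy $2^{-d}$. The number of full frames is binomial with mean $r2^d\ge4\cdot2^d$. By Chebyshev's inequality, it is at least $2^d$ with probability at least $1/2$. So the benchmark can serve $2^{d-1}$ packets in expectation in stage $d$ alone.

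Next we bound the yield of the algorithm per unit of energy. Let $z_l$ be its received power in slot $l$ of a given frame, and let $\zeta_f=r^2(2/r)^f$ for $f\ge0$. Since $r\ge4$, we have $\sum_{f\ge3}\zeta_f\le4$, and thus
\[
\prod_{f\ge0}(1+\zeta_f)\le5(1+r^2)(1+2r)e^4<r^8.
\]
If the packet is completed in slot $j$, then $\prod_{l\le j}(1+z_l)\ge r^8$ and the channel is on in slot $j$. So there are $l$ and $f$ such that $z_l>\zeta_f$ and the channel is on in slot $l+f$. The value $z_l$ is decided in slot $l$. By Markov's inequality, this event has probability at most $r^{-f}\E[z_l]/\zeta_f=2^{-f}\E[z_l]/r^2$. Hence the packet is served with probability at most $2\sum_l\E[z_l]/r^2$.

Let $x_d$ be the expected energy spent in stage $d$, so that $\sum_dx_d\le1$. In that stage the algorithm serves at most $2g_dx_d/r^2=(2n/r)2^dx_d$ packets in expectation. Now set all gains after stage $d$ to zero. This does not change the earlier decisions, so a ratio $c$ requires
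\[
2^{d-1}\le\frac{2nc}{r}\sum_{d'\le d}2^{d'}x_{d'}.
\]
Dividing by $2^d$ and summing over $d$ gives $n/2\le4nc/r$. Thus $c\ge r/8\ge k^{1/n}/40$.
\end{IEEEproof}

\begin{remark}[Learning does not avoid these bounds]
The randomized lower bounds compare expectations under explicit distributions. For~\eqref{eq:lbk2}, the last stage $d$ is drawn with probability proportional to $2^{-d}$. They therefore apply to an online scheduler that has learned the channel statistics perfectly.
\end{remark}

\section{Competitive Algorithms}\label{sec:alg}
We give one algorithm for the packets that the benchmark sends in small pieces and another for the remaining packets. Both use parameters $0<\gamma\le1/10$ and $0<\eta<1/4$ such that
\begin{equation}\label{eq:cond}
\Delta:=\eta s\ge4\phi/\gamma,\qquad(1-4\eta)s\ge1.
\end{equation}
We also put $\Lambda=3\lg 2k$.

\subsection{Conflicts in One Resource Block}
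Fix an RB $(j,t)$, and consider a choice of powers for at most $M$ devices together with an allowed decoding order. It gives each device with positive received power a \emph{bid} $b=(i,p,I)$, with $p$ and $I$ as in~\eqref{eq:rate}. We write $i(b)$ and $p(b)$ for the device and the power. With $q=pg_{ij}^t$, the bid has \emph{interval} $J(b)=(I,I+q]$ and \emph{value}
\[
v(b)=\frac{W}{L_i^t}\lg\Bigl(1+\frac q{1+I}\Bigr).
\]
A packet needs total value $1$ online and total value $s$ in the benchmark. A bid is \emph{small} if $v(b)<1$.

A \emph{plan} is any subset of the bids that come from one such choice. The bids keep their original $I$. There are finitely many plans, a subset of a plan is a plan, and the intervals in a plan are disjoint.

We define the \emph{conflict} $\chi(b',b)$ that a bid $b'$ causes to a bid $b$. Under the prescribed order, $\chi(b',b)=1$. Under the free order,
\[
\chi(b',b)=\frac1M+\mathbf 1[I+q\in J(b')]+\mathbf 1[I'+q'\le I]\,\frac{q'}I,
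\]
where primes refer to $b'$, and the last term is $0$ if $I=0$.

\begin{lemma}\label{lem:conflict}
(i) For every plan $\sigma$ and every bid $b$, we have $\sum_{b'\in\sigma}\chi(b',b)\le\kappa$.

(ii) Let $\mathbb B$ be a set of bids of distinct devices such that $\sum_{b'\in\mathbb B\setminus\{b\}}\chi(b',b)<1$ for all $b\in\mathbb B$. Then these bids can be transmitted together, and each delivers its value.
\end{lemma}
\begin{IEEEproof}
Under the prescribed order, $|\sigma|\le M$ and $|\mathbb B|\le1$, so both claims hold.

Consider the free order. Each of the three terms of $\chi$ sums to at most $1$ over $\sigma$. Indeed, $|\sigma|\le M$, at most one interval of $\sigma$ contains $I+q$, and the intervals of $\sigma$ inside $(0,I]$ have total length at most $I$. This proves (i).

In (ii), the first term gives $|\mathbb B|\le M$. The second shows that the right endpoint of an interval lies in no other interval. Decode in decreasing order of right endpoints. If $b'$ is decoded after $b$, its right endpoint is below $I+q$ and outside $J(b)$, so $I'+q'\le I$. By the third term, such bids have total received power at most $I$.
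\end{IEEEproof}

Fix an optimal benchmark schedule. Let $\mathbb O_1$ be the set of packets that it serves and whose small bids have total value at least $s-\Delta$. Let $\mathbb O_2$ be the set of the other packets that it serves. Let $E_a$ be the energy that it spends on packet $a$. For each device, the $E_a$ sum to at most $\phi$.

\subsection{Packets Sent in Small Pieces}
The \emph{window lottery} algorithm (WL) has two more parameters $r_1,r_2>1$. Put
\begin{gather*}
\omega=1+\eta,\qquad\theta=\frac{\gamma\eta}2,\qquad\varepsilon=\frac{\theta^2}\kappa,\\
\alpha_1=\frac{\gamma\eta\varepsilon}{8m},\qquad\alpha_2=\frac\gamma{4\Lambda k}.
\end{gather*}
Define $F_0=0$ and
\begin{equation}\label{eq:F}
F_{\ell+1}=\min\{1,\ \alpha_1+r_1F_\ell,\ \alpha_2+r_2F_\ell\}.
\end{equation}
The second term will control the waste of slots, and the third the waste of energy. Let $K$ be the first index with $F_K=1$ or $K=\lfloor(1-4\eta)s\rfloor$. Then $F_0<F_1<\cdots<F_K$ and
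\begin{equation}\label{eq:K}
K\omega\le s-3\Delta.
\end{equation}

For $1\le\ell\le K$, \emph{window} $\ell$ is the interval $((\ell-1)\omega,\ell\omega]$. Each packet independently draws a \emph{ticket}. The ticket names window $\ell$ with probability $F_\ell-F_{\ell-1}$, and it is blank with probability $1-F_K$.

The algorithm keeps a \emph{virtual progress} $u_a$ for each packet $a$ and a \emph{load} $Y_i$ for each device $i$, all initially zero. A bid $b$ for packet $a$ of device $i$ is \emph{eligible} if it is small, $u_a<K\omega$, and
\begin{equation}\label{eq:elig}
v(b)\ge\frac4\gamma(1+\Lambda Y_i)\,p(b).
\end{equation}
Its \emph{weight} $\rho(b)$ is the sum of $F_\ell-F_{\ell-1}$ over the windows $\ell$ that meet $(u_a,u_a+v(b)]$. Thus $0<\rho(b)\le1$. Among the eligible bids of one device in one RB, the weight is nondecreasing in the value.

A plan is eligible if all its bids are. In each RB, WL solves the following linear program, which has a variable $\mu_\sigma\ge0$ for each eligible plan $\sigma$:
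\begin{equation}\tag{P1}\label{lp}
\begin{aligned}
\text{maximize}\quad&\sum_\sigma\mu_\sigma\sum_{b\in\sigma}v(b)\\
\text{subject to}\quad&\sum_\sigma\mu_\sigma\le\varepsilon,\\
&\sum_\sigma\ \sum_{b\in\sigma:\,i(b)=i}\frac{\mu_\sigma}{\rho(b)}\le1\quad\text{for all }i.
\end{aligned}
\end{equation}
It then proceeds as in Algorithm~\ref{alg:wl}. The last constraint makes line~2 well defined, and Lemma~\ref{lem:conflict}(ii) makes line~6 feasible.

\begin{algorithm}[ht]
\caption{The WL algorithm in one RB}\label{alg:wl}
\begin{algorithmic}[1]
\State Compute an optimal solution $\mu$ of~\eqref{lp}.
\State Independently for each device, \emph{propose} at most one of its bids, taking $b$ with probability $\sum_{\sigma\ni b}\mu_\sigma/\rho(b)$.
\State \emph{Accept} a proposal $b$ if $\sum_{b'}\rho(b')\chi(b',b)\le\theta$, where $b'$ ranges over the other proposals. Otherwise \emph{reject} it.
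\State Call an accepted bid $b$ for packet $a$ \emph{active} if $(u_a,u_a+v(b)]$ meets the window on the ticket of $a$.
\State Call an active bid $b$ \emph{blocked} if $\sum_{b'}\chi(b',b)\ge1$, where $b'$ ranges over the other active bids.
\State Transmit every active bid that is not blocked and that the battery can afford.
\State For every accepted bid $b$, active or not, add $v(b)$ to the progress of its packet and $\rho(b)v(b)$ to $Y_{i(b)}$.
\end{algorithmic}
\end{algorithm}

We call the sequence of all proposals the \emph{virtual history}. It determines the acceptances, the progress, and the loads, and it is independent of the tickets. Given the whole virtual history, an accepted bid $b$ is therefore active with probability $\rho(b)$.

\begin{lemma}\label{lem:lp}
Condition on the virtual history before an RB. Let $V$ be the optimum of~\eqref{lp}. Let $\tilde v_i$ be the value of the proposal of device $i$, or $0$ if there is none.

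(i) With probability one, every eligible plan $\sigma$ satisfies
\[
\sum_{b\in\sigma}\bigl(v(b)-\tilde v_{i(b)}\bigr)^+\le V/\varepsilon.
\]

(ii) Given that a bid is proposed, it is rejected with probability at most $\theta$. The expected increase of $\sum_iY_i$ is at least $V/2$.
\end{lemma}
\begin{IEEEproof}
Take an optimal dual solution $\pi,y_i\ge0$. It satisfies $\varepsilon\pi+\sum_iy_i=V$ and, for every eligible plan $\sigma$,
\begin{equation}\label{eq:dual}
\sum_{b\in\sigma}\Bigl(v(b)-\frac{y_{i(b)}}{\rho(b)}\Bigr)\le\pi.
\end{equation}
A proposal $\tilde b$ of device $i$ lies in a plan with $\mu_\sigma>0$. For this plan~\eqref{eq:dual} is tight. Comparing it with~\eqref{eq:dual} for $\sigma\setminus\{\tilde b\}$ gives $v(\tilde b)\ge y_i/\rho(\tilde b)$.

We claim that $\tilde v_i\ge y_i/\rho(b)$ for every eligible bid $b$ of device $i$ with $v(b)>\tilde v_i$. This is clear if $y_i=0$. If $y_i>0$, the constraint of device $i$ in~\eqref{lp} is tight, so there is a proposal $\tilde b$. Since $v(\tilde b)<v(b)$, we have $\rho(\tilde b)\le\rho(b)$, and the claim follows. To obtain (i), apply~\eqref{eq:dual} to the plan $\{b\in\sigma:v(b)>\tilde v_{i(b)}\}$ and use $\pi\le V/\varepsilon$.

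Given that $b$ is proposed, the other proposals keep their distributions. By Lemma~\ref{lem:conflict}(i), the sum in line~3 has expectation at most
\[
\sum_\sigma\mu_\sigma\sum_{b'\in\sigma}\chi(b',b)\le\kappa\varepsilon=\theta^2.
\]
Markov's inequality bounds the rejection probability by $\theta$. The sum of $\rho(b)v(b)$ over the proposals has expectation $V$. Over the accepted bids it thus has expectation at least $(1-\theta)V\ge V/2$.
\end{IEEEproof}

From now on, $u_a$ and $Y_i$ denote final values. Packet $a$ \emph{completes} window $\ell$ if $u_a\ge\ell\omega$. If it completes exactly $\ell$ windows, put $G_a=F_\ell$. Let $G=\sum_aG_a$, and let $Y(a)$ be the part of the load that is due to packet $a$.

Accepted bids are small, and their progress intervals tile $(0,u_a]$. So the bids that meet a given window have total value at most $\omega+2\le4$. A packet that completes $\ell$ windows meets no window after window $\ell+1$. Hence $Y(a)\le4F_{\min\{\ell+1,K\}}$, and~\eqref{eq:F} gives
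\begin{equation}\label{eq:load}
Y(a)\le4\min\{1,\ \alpha_1+r_1G_a,\ \alpha_2+r_2G_a\}.
\end{equation}

\begin{lemma}\label{lem:deliver}
$\E[\mathrm{WL}]\ge(1-2\gamma)\E[G]$.
\end{lemma}
\begin{IEEEproof}
Condition on the whole virtual history. The ticket of packet $a$ names a completed window with probability $G_a$. Condition also on such a ticket. We show that $a$ is then served with probability at least $1-2\gamma$.

\emph{Interference.} The progress intervals of the active bids of $a$ cover its window, which has length $\omega$. By line~3 and Markov's inequality, each of these bids is blocked with probability at most $\theta$. The blocked bids thus cover an expected length of at most $\omega\theta\le\gamma\eta$ in the window. With probability at least $1-\gamma$ this length is at most $\eta$. In that case the unblocked bids have total value at least $1$.

\emph{Energy.} Let $i$ be the device of $a$. The active bids of $a$ have total value at most $4$. By~\eqref{eq:elig}, their total power is at most $\gamma$. The active bids of the other packets of $i$ have expected total power at most $\sum_b\rho(b)p(b)$, summed over all accepted bids of $i$. The load of $i$ grows in steps $\rho(b)v(b)\le1$, and it ends at $Y_i\le4k$ by~\eqref{eq:load}. A left Riemann sum of the decreasing function $1/(1+\Lambda y)$ with such steps exceeds the integral by at most $1$. Hence~\eqref{eq:elig} gives
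\[
\sum_b\rho(b)p(b)\le\frac\gamma4\Bigl(1+\int_0^{4k}\frac{dy}{1+\Lambda y}\Bigr)\le\frac\gamma2,
\]
where we used $1+4k\Lambda\le13k^2\le e^\Lambda$. So the other packets need more than $1-\gamma$ units of energy with probability at most $\gamma$. Outside this event, the battery affords all active bids of $i$.

A union bound over the two failure events proves the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:wl}
$|\mathbb O_1|\le c_1\E[\mathrm{WL}]$, where
\[
c_1=\frac1{1-5\gamma}\Bigl(\frac1{F_K}+\frac{8r_1}{\varepsilon\Delta}+\frac{16\Lambda r_2}{\gamma\Delta}\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
Let $N=|\mathbb O_1|$. For each $a\in\mathbb O_1$, \emph{keep} its small benchmark bids in time order until their total value first reaches $s-\Delta$. This total is at most $s+1\le2s$. Let $i$ be the device of $a$, and define three nonnegative losses:
\begin{itemize}
\item $P_a=(4\Lambda/\gamma)Y_iE_a$;
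\item $R_a$ is the total value of the kept bids of $a$ in the RBs where a proposal of $i$ is rejected;
\item $D_a$ is the sum of $(v(b)-\tilde v_i)^+$ over the eligible kept bids $b$ of $a$, with $\tilde v_i$ taken in the RB of $b$.
\end{itemize}

Suppose that $u_a<K\omega$. Then a kept bid is ineligible only if it violates~\eqref{eq:elig}. Such bids have total value at most $(4/\gamma)(1+\Lambda Y_i)E_a\le\Delta+P_a$, by~\eqref{eq:cond}. In an RB where no proposal of $i$ is rejected, the progress of $a$ grows by $\tilde v_i$. So the eligible kept bids have total value at most $R_a+D_a+u_a$. Therefore
\[
s-\Delta\le\Delta+P_a+R_a+D_a+K\omega,
\]
and~\eqref{eq:K} gives $\Delta\le P_a+R_a+D_a$. At most $G/F_K$ packets have $u_a\ge K\omega$. Hence
\begin{equation}\label{eq:master}
\Delta\Bigl(N-\frac G{F_K}\Bigr)\le\sum_{a\in\mathbb O_1}(P_a+R_a+D_a).
\end{equation}
We bound the three losses in turn.

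At most $N$ devices own a packet of $\mathbb O_1$. Each has $k$ packets and benchmark energy at most $\phi$. By~\eqref{eq:load} and~\eqref{eq:cond},
\[
\sum_{a\in\mathbb O_1}P_a\le\frac{16\Lambda\phi}\gamma(k\alpha_2N+r_2G)\le\gamma\Delta N+\frac{16\Lambda r_2}\gamma G.
\]

By Lemma~\ref{lem:lp}(ii), $\E[R_a]\le2s\theta=\gamma\Delta$.

In each RB, the eligible kept bids form an eligible plan. By Lemma~\ref{lem:lp}, their expected contribution to $\sum_aD_a$ is at most $2/\varepsilon$ times the expected increase of the total load in that RB. Only the frames that contain a packet of $\mathbb O_1$ contribute. These form a fixed set of at most $N$ frames, each with $m$ packets. By~\eqref{eq:load} and $\eta\le\Delta$,
\[
\E\sum_{a\in\mathbb O_1}D_a\le\frac8\varepsilon(m\alpha_1N+r_1\E G)\le\gamma\Delta N+\frac{8r_1}\varepsilon\E G.
\]

Taking expectations in~\eqref{eq:master} and dividing by $\Delta$ yields
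\[
(1-3\gamma)N\le\Bigl(\frac1{F_K}+\frac{8r_1}{\varepsilon\Delta}+\frac{16\Lambda r_2}{\gamma\Delta}\Bigr)\E G.
\]
Lemma~\ref{lem:deliver} and $(1-2\gamma)(1-3\gamma)\ge1-5\gamma$ finish the proof.
\end{IEEEproof}

\subsection{Packets That Fit in One Resource Block}
For $\mathbb O_2$ we add an energy ration to the greedy rule of~\cite{MC21}. Let
\[
A_0=\frac\gamma2,\qquad A_h=\frac\gamma{2\Lambda h}\quad(1\le h\le k).
\]
This sequence is decreasing, and its sum is at most $\gamma$. When $h$ packets of device $i$ have been served, the \emph{ration} of $i$ is $A_h$ rounded up to a multiple of $1/\tau_i$.

In each RB, the \emph{rationed greedy} algorithm (RG) serves as many unserved packets as possible, each in full within that RB. Only their devices transmit, and none exceeds its ration or its remaining battery.

\begin{lemma}\label{lem:rg}
$|\mathbb O_2|\le c_2\,\mathrm{RG}$, where
\[
c_2=1+\frac1{1-2\gamma}+\frac{2\Lambda}{\gamma\Delta}.
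\]
\end{lemma}
\begin{IEEEproof}
For $a\in\mathbb O_2$, the benchmark bids of value at least $1$ have total value more than $\Delta$. So one of them, $b_a$, satisfies $p(b_a)/v(b_a)\le E_a/\Delta$. Let $p_a$ be $p(b_a)/v(b_a)$ rounded up to a power level. Then $p_a\le p(b_a)$. By concavity of~\eqref{eq:rate} in $p$, power $p_a$ delivers the whole packet under the interference of $b_a$. Lowering powers does not increase interference. Thus any packets whose bids $b_a$ lie in the same RB can be served together with the powers $p_a$.

Let $h_i$ be the number of packets of device $i$ that RG serves. Call $i$ \emph{exhausted} if at some time its remaining battery is less than its ration. Suppose that this happens after $h$ served packets. Then the first $h+1$ rations sum to more than $1$. If $\tau_i\le1/\gamma$, every ration equals $1/\tau_i$, so $h\ge\tau_i$. Otherwise $\gamma+(h+1)/\tau_i>1$, so $h>(1-2\gamma)\tau_i$. The benchmark serves at most $\tau_i$ packets of $i$. An exhausted device therefore owns at most $h_i/(1-2\gamma)$ packets of $\mathbb O_2$.

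If $i$ is not exhausted, we split its packets in $\mathbb O_2$ into three classes.
\begin{enumerate}
\item Packets served by RG. There are at most $h_i$.
\item Unserved packets with $E_a/\Delta>A_{h_i}$. If $h_i=0$ there are none, since $E_a/\Delta\le\gamma/4$. Otherwise there are at most $1/(\Delta A_{h_i})=2\Lambda h_i/(\gamma\Delta)$.
\item The other unserved packets. For these, the power $p_a$ is allowed at all times.
\end{enumerate}
In any RB, RG could have served all packets of the third class whose bid $b_a$ lies in that RB. So it serves at least that many there. The third classes of all devices thus contain at most $\mathrm{RG}=\sum_ih_i$ packets. Adding the bounds proves the lemma.
\end{IEEEproof}

\subsection{The Optimal Margin}
Run WL with probability $c_1/(c_1+c_2)$, and run RG otherwise. By Lemmas~\ref{lem:wl} and~\ref{lem:rg}, this algorithm is $(c_1+c_2)$-competitive. Hence, under~\eqref{eq:cond},
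\begin{equation}\label{eq:upper}
C_\phi(m,k,s)\le\frac{2+1/F_K}{1-5\gamma}+O\Bigl(\frac{r_1+\Lambda r_2}s\Bigr),
\end{equation}
where the implied constant depends only on $\gamma$, $\eta$, and $\kappa$. With long packets, $\mathbb O_2$ is empty. Then WL alone gives~\eqref{eq:upper} with $1/F_K$ in place of $2+1/F_K$.

For $\nu=1,2$, consider the steps of~\eqref{eq:F} in which $F_{\ell+1}=\alpha_\nu+r_\nu F_\ell<1$. The first of them reaches at least $\alpha_\nu$, and each later one multiplies $F$ by at least $r_\nu$. So there are at most $1+\log_{r_\nu}(1/\alpha_\nu)$ of them. It follows that $F_K=1$ whenever
\begin{equation}\label{eq:reach}
(1-4\eta)s\ge3+\log_{r_1}\frac1{\alpha_1}+\log_{r_2}\frac1{\alpha_2}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a) Put $X=c\lg2m$. For the upper bound, let $\phi=1$ and $\eta=1/8$, and fix $\gamma$ with $3/(1-5\gamma)<c_0$. Take $r_1=\sqrt X$, $r_2=\sqrt c$, and
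\[
s=B\Bigl(1+\frac{\lg2m}{\lg X}+\frac{\lg2k}{\lg c}\Bigr).
\]
For a large constant $B$, conditions~\eqref{eq:cond} and~\eqref{eq:reach} hold. Since $\lg x\le2\sqrt x$, we have $r_1/s\le2c/B$ and $\Lambda r_2/s\le6c/B$. So~\eqref{eq:upper} is at most $3/(1-5\gamma)+O(c/B)$. This is at most $c$ once $B$ is large in terms of $c_0$ and $\kappa$.

Conversely, suppose that $C(m,k,s)\le c$. Theorem~\ref{thm:devices} with $h=\lceil2s\rceil$ gives $m^{1/h}\le ch+2\le2ch$. If $h\le\lg2m$, this implies $h\ge\lg m/\lg2X$. If $h>\lg2m$, the same inequality is trivial. Next,~\eqref{eq:lbk2} gives $\lceil8s\rceil\ge\lg k/\lg(40c)$. Together with $s\ge1$, these bounds prove (a).

(b) Put $s_0=\lg m/\lg\lg m$. Fix small $\gamma$ and $\eta$, and take $\phi=1$ and
\[
s=\frac{s_0}{1-5\eta},\qquad r_1=\frac{s_0}{\lg\lg m},\qquad r_2=2.
\]
The right side of~\eqref{eq:reach} is $(1+o(1))s_0$, so~\eqref{eq:cond} and~\eqref{eq:reach} hold for large $m$. Also $(r_1+\Lambda r_2)/s\to0$. The ratio is thus at most $3/(1-5\gamma)+o(1)$, and at most $1/(1-5\gamma)+o(1)$ with long packets. As $\gamma$ and $\eta$ are arbitrarily small, the upper bounds follow.

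For the lower bound, fix $0<\xi<1$ and let $s=(1-\xi)s_0$. Apply Theorem~\ref{thm:devices} with $h=\lceil(1-\xi/2)s_0\rceil$. For large $m$ we have $(h+1-s)/s\ge\xi/2$, $h\le\lg m$, and
\[
m^{1/h}=(\lg m)^{1/(1-\xi/2)-o(1)}.
\]
So the optimal ratio tends to infinity, even with long packets.

(c) The lower bound follows from Theorem~\ref{thm:devices} with $h=\lfloor s\rfloor$, from~\eqref{eq:lbk1}, and from $C_\phi\ge1$.

For the upper bounds, take $\gamma=1/10$. Let $\eta=40/s$ and $\phi=1$ for the first bound, and let $\eta=(s-\lfloor s\rfloor)/(4s)$ for the second. Then~\eqref{eq:cond} holds, and $K_0=\lfloor(1-4\eta)s\rfloor$ equals $\lfloor s\rfloor-160$ and $\lfloor s\rfloor$, respectively. Put $\alpha=\min\{\alpha_1,\alpha_2\}$ and $r_1=r_2=r=\alpha^{-1/K_0}$. Either $F_K=1$, or $K=K_0$ and $F_K\ge\alpha r^{K_0-1}=1/r$. So~\eqref{eq:upper} is $O(\Lambda r)$. Since $1/\alpha=O((m+k)\Lambda)$, this is $O((m+k)^{1/K_0}\Lambda^2)$.
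\end{IEEEproof}

\subsection{Running Time Complexity}
Let $\tau=\max_i\tau_i$. An RB has at most $2^M(1+m\tau)^M$ plans. In each RB, WL solves one linear program with at most that many variables and $m+1$ constraints, and RG examines at most that many choices. For fixed $M$, these sizes are polynomial in $m$ and $\tau$. For unbounded $M$ under the free order, the competitive guarantees hold, but we do not claim a polynomial running time.

\section{Conclusion}\label{sec:conc}
We determined the rate margin that online NOMA scheduling needs when packets span several slots and batteries span several frames. For a fixed group size, or for any group size with a free decoding order, every fixed ratio above $3$ requires and is achieved with a margin of order $\lg m/\lg\lg m+\lg k$. The first term is the cost of not knowing which transmissions can be finished. The second is the cost of not knowing what energy will be worth later.

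Three questions remain. With equal batteries, we have no upper bound for margins below $161$, and for larger constant margins we know the exponent only up to $O(1/s^2)$. For packets that fit in one slot, our limiting ratio $3$ may not be optimal. For $M=1$ it cannot go below $e/(e-1)$ at any margin, because the problem contains online bipartite matching~\cite{KVV}. Finally, we do not know whether the dependence on $M$ is necessary under a prescribed decoding order.

\end{document}
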